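# Capacity Pacing and Minimax Evacuation Control under Unknown Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well origin gating can perform in the Generalized Bathtub Model when demand is not known in advance. Evacuees become ready at arbitrary times and carry arbitrary risk weights. A controller's risk-weighted delay is compared with that of a planner who knows the entire demand. We study *capacity pacing*, a bang-bang rule that releases vehicles at the capacity rate of the network while any are waiting, highest risk first.

Suppose that the fundamental diagram has a unique maximum and that all risk classes share one trip-length distribution of finite variance. We prove that pacing has the smallest worst-case regret and the smallest worst-case cost ratio of all controllers, including those with a perfect forecast over any finite horizon. Suppose further that the diagram is triangular and the distribution is new better than used in expectation (NBUE), as it is under a non-decreasing hazard rate. Then the optimal regret is the mean residual trip time, and the optimal ratio is $(3+\mathrm{cv}^2)/2$, where cv is the coefficient of variation of trip length. This ratio is also sharp for mean–AVaR objectives.

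For triangular and trapezoidal diagrams without forecasts, we also treat classes with different NBUE distributions. We obtain the exact optimal values under a divisibility condition, and the optimal values within a factor of three without it.

*Keywords*: Evacuation, Generalized Bathtub Model, Origin Gating, Minimax Regret, Model Predictive Control

## 1 Introduction

An authority that stages an evacuation rarely knows how many vehicles will come, when they will be ready, or which districts will be threatened next. Its decisions cannot be reversed, because a released vehicle occupies the road until its trip ends. Releasing too few vehicles wastes capacity, while releasing too many commits the network to traffic that may obstruct more urgent evacuees.

Reservoir models describe this trade-off at the scale of a city. When outflow depends only on accumulation, Daganzo [1] showed that it is optimal to keep the accumulation as close as possible to its critical value, which requires no forecast. So and Daganzo [2] obtained a comparable rule for a single evacuation route, and Model Predictive Control (MPC) has been developed for several reservoirs [3]. In Jin's Generalized Bathtub Model [4], outflow also depends on the remaining trip distances, so Daganzo's argument applies only to exponential trip lengths. System optima for known demand have been computed numerically [5]. Gupta and Zhang [6] give diffusion approximations for the corresponding admission problem in queueing theory.

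Our starting point is the work of Hammerl, Jin, Seshadri, Rasmussen and Nielsen [7]. They formulate risk-averse gating in the Generalized Bathtub Model with stochastic demand, apply MPC, and propose a heavy initial release when trip lengths have a non-decreasing hazard rate. Their formulation raises three questions. How much does demand uncertainty cost? Which controller keeps this cost smallest? How much of it can a forecast recover? We answer these questions in the minimax sense. Our demand is an arbitrary exogenous arrival process, so the noise of [7], which multiplies the pool of waiting vehicles, is not covered.

The closest guarantees come from machine scheduling. Weighted flow time on parallel machines has no constant competitive ratio for unrestricted job lengths [8]. For equal weights, Geng, Sun, Yang and Zhang [9] show that shortest-job-first loses at most twice the longest job length per job. We borrow four ideas from this field:

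- the priority order of Smith [10];
- the use of a single fast machine as a guide for a non-preemptive schedule [11, 12];
- a fluid form of the inequality of Möhring, Schulz and Uetz [13], whose guarantee for weighted completion time also tends to $(3+\mathrm{cv}^2)/2$ for many machines;
- the adversary who introduces urgent work once capacity has been committed [14].

This paper makes three contributions. First, for every single-peaked diagram and every common trip-length distribution of finite variance, we show that capacity pacing is exactly minimax optimal, and that no finite forecast horizon improves on it. The main step is a rigidity lemma, which shows that a plan that wastes only a bounded amount of capacity must, on average, release vehicles at a constant rate. Second, we compute the optimal guarantees for triangular and trapezoidal diagrams under NBUE trip lengths, in the trapezoidal case without forecasts. In this setting, filling an empty network to its critical accumulation is strictly worse in the worst case, unless trip lengths are exponential. Finally, we extend these values to distance-based gating under a divisibility condition, and to within a factor of three without it.

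Section 2 describes the model and the pacing rule. Section 3 contains the results and their proofs. Section 4 evaluates the guarantees for convex evacuation zones, and Section 5 concludes.

## 2 Modeling Framework

All active vehicles move at speed $V(n)$, where $n$ is their total mass. The function $V$ is Lipschitz and non-increasing. It is positive on $[0,n_j)$ and zero from the jam accumulation $n_j<\infty$ onward. Let $v_f=V(0)$ and $Q(n)=nV(n)$. Let $n_c$ be the smallest maximizer of $Q$, and put $v_c=V(n_c)$.

We call the diagram *single-peaked* if $n_c$ is the only maximizer, and *free-flowing* if $v_c=v_f$. The Greenshields diagram is single-peaked, the trapezoidal diagram is free-flowing, and the triangular diagram is both. We use units in which $n_c=v_c=1$, so that $Q\le1$.

Let $\mathcal G$ be a family of trip-length distributions on $(0,\infty)$ with finite variance. For $X\sim G$, write
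$$
\bar G(x)=\mathbb P(X>x),\qquad \Psi(x)=\int_x^\infty \bar G,\qquad \ell(G)=\mathbb EX,\qquad r(G)=\frac{\mathbb EX^2}{2\,\mathbb EX}.
$$
The *residual length* $R_G$ has density $\bar G/\ell(G)$ and mean $r(G)$. The distribution is *NBUE* if $\Psi\le\ell(G)\bar G$. This holds for point masses and whenever the hazard rate is non-decreasing.

A *class* is a pair of a risk weight $w_i>0$ and a distribution $G_i\in\mathcal G$. The controller distinguishes classes but cannot select trip lengths within a class. Thus $\mathcal G=\{G\}$ describes metering without distance information, and a family of point masses describes gating by exact distance.

A *demand* consists of finitely many classes with cumulative arrival curves $A_i$. These are non-decreasing, right-continuous, zero for $t<0$, and eventually equal to some $N_i>0$. Put $\Omega=\sum_iw_iN_i$.

A *plan* consists of non-decreasing, right-continuous release curves $0\le F_i\le A_i$ and an odometer $z$ such that
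$$
n_i(t)=\int_{[0,t]}\bar G_i\bigl(z(t)-z(s)\bigr)\,dF_i(s),\qquad n=\sum_i n_i,\qquad v=V(n),\qquad z(t)=\int_0^t v .\tag{1}
$$
This is the Generalized Bathtub Model integrated along its characteristics. Plans may release batches and may exceed the critical accumulation. The delay of class $i$ and the cost of the plan are
$$
d_i=\int_0^\infty (A_i-F_i+n_i)\,dt,\qquad D=\sum_iw_id_i .
$$
Let $D^*$ be the infimum of $D$ over all plans for the given demand.

A *policy* assigns a plan to each demand. It has *horizon* $H$ if, for every $t$, demands that agree on $[0,t+H]$ receive plans that agree on $[0,t]$. This includes every MPC scheme with a perfect forecast of length $H$. A policy with $H=0$ is called *real-time*. On a given demand, the *regret* of a policy is $(D-D^*)/\Omega$ and its *ratio* is $D/D^*$. Worst cases are taken over all demands.

In lower bounds we may assume that $D<\infty$. Then $z(\infty)=\infty$ and $F_i(\infty)=N_i$. Also $n\le n_j$ at all times, since $n$ is right-continuous and a larger value would stop the odometer forever. Define the *committed distance* and the *covered distance* of class $i$ by
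$$
Y_i(t)=\int_{[0,t]}\Psi_i\bigl(z(t)-z(s)\bigr)\,dF_i(s),\qquad c_i(t)=\int_0^tn_iv .
$$
Their sums over classes are $Y$ and $c$, and $c'=Q(n)\le1$. Fubini's theorem gives
$$
\ell_iF_i=c_i+Y_i,\qquad \int_0^\infty n_i\,dz=N_i\ell_i,\qquad \int_0^\infty Y_i\,dz=N_i\ell_ir_i .\tag{2}
$$

The controller will simulate a *virtual queue* that serves one unit of vehicle distance per unit of time. Number the classes by decreasing $w_i/\ell_i$, breaking ties in a fixed order, and set
$$
B_k=\sum_{i\le k}\ell_iA_i,\qquad C_k(t)=\inf_{0\le s\le t}\{B_k(s-)+t-s\},\qquad U_k=\frac{C_k-C_{k-1}}{\ell_k},
$$
with $C_0=0$. These are the standard equations of a fluid priority queue. Each $U_k$ is non-decreasing, is at most $A_k$, and reaches $N_k$ in finite time. Moreover $\sum_k\ell_kU_k'\le1$. The cost of the virtual queue is
$$
D^0=\sum_iw_i\int_0^\infty(A_i-U_i)\,dt .
$$

We call $\mathcal G$ *divisible* if it contains a reference distribution $G_0$ with the following property. For every $G\in\mathcal G$ there is a random variable $\Theta_G\ge0$, independent of $R_G$, such that
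$$
R_G+\Theta_G\ \overset{d}{=}\ R_{G_0}.\tag{3}
$$
A single distribution is divisible with $\Theta=0$. Section 3.3 gives further examples.

**Algorithm 1: Capacity Pacing** (for divisible $\mathcal G$)

1. Feed the observed arrivals into the virtual queue.
2. Hold the vehicles of class $i$ that leave it for a further time distributed as $\Theta_{G_i}$.
3. Release them into the network, so that $F_i(t)=\mathbb E\,U_i(t-\Theta_{G_i})$.

This is a real-time policy. For a single distribution, it releases vehicles at rate $Q(n_c)/\ell$ while any are waiting, and otherwise at the rate at which they arrive.

## 3 Solution Strategy

### 3.1 Comparison with the Virtual Queue

We first bound all plans from below, and pacing from above, in terms of $D^0$.

**Lemma 1 (Bottleneck bounds).**

*(a) Let $0\le S_i\le A_i$ be non-decreasing, and suppose that $\sum_i\ell_i\,(S_i(t)-S_i(s-))\le t-s+\eta$ for $0\le s\le t\le M$. Then on $[0,M]$,*
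$$
\sum_iw_iS_i\le\sum_iw_iU_i+\eta\max_i(w_i/\ell_i).
$$

*(b) If all distributions are NBUE, every plan of finite cost satisfies*
$$
d_i\ge\int_0^\infty\Bigl(A_i-\frac{c_i}{\ell_i}\Bigr)dt+\frac{N_i(\ell_i-r_i)}{v_f},\tag{4}
$$
$$
D\ge D^0+\frac1{v_f}\sum_iw_iN_i(\ell_i-r_i).\tag{5}
$$

*Proof.* (a) For every $s\le t$ we have $\sum_{i\le k}\ell_iS_i(t)\le B_k(s-)+t-s+\eta$. This sum is therefore at most $C_k(t)+\eta$. Multiply by $w_k/\ell_k-w_{k+1}/\ell_{k+1}\ge0$, with the second term taken as zero for the last class, and sum over $k$.

(b) By (2),
$$
A_i-F_i+n_i=(A_i-c_i/\ell_i)+(n_i-Y_i/\ell_i).
$$
The last term is non-negative by NBUE, and its integral against $dz$ is $N_i(\ell_i-r_i)$. Since $dz\le v_f\,dt$, we obtain (4). Part (a) with $S_i=c_i/\ell_i$ and $\eta=0$ then gives (5). ∎

**Lemma 2 (Safe releases).** *Let a plan be given before time $t_0$, and extend its release curves in any admissible way. Let $n_i^1$ be the accumulations computed as if the speed were $1$ after $t_0$. If $\sum_in_i^1\le1$ on $[t_0,\infty)$, then (1) has a continuation with $v\ge1$ and $n_i\le n_i^1$ after $t_0$. If $t_0=0$ and the $F_i$ are Lipschitz, this is the only solution.*

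*Proof.* Write $n[v]$ for the accumulation computed from a speed function $v$. Higher speeds give lower accumulations, so $v\mapsto V(n[v])$ is monotone. Iterate this map on $[t_0,\infty)$, starting from $v^1=1$. By hypothesis $v^2\ge v^1$, so the iterates increase to a limit $v\in[1,v_f]$.

For fixed $s$, the value $z(t)-z(s)$ is an atom of $G_i$ for at most countably many $t>t_0$. By Fubini's theorem and dominated convergence, $n[v^m]\to n[v]$ almost everywhere. Hence $v$ solves (1).

Let $\tilde v$ be another solution, and put $\eta(t)=\int_0^t|v-\tilde v|$. Substituting $x=z(t)-z(s)$ and using $v\ge1$, we get
$$
|n_i(t)-\tilde n_i(t)|\le \mathrm{Lip}(F_i)\int_{\mathbb R}\bigl[\bar G_i(x-\eta(t))-\bar G_i(x+\eta(t))\bigr]dx=2\,\mathrm{Lip}(F_i)\,\eta(t).
$$
Since $V$ is Lipschitz, Gronwall's inequality gives $\eta=0$. ∎

We apply this to pacing. Let $g_0$ be the density of $R_{G_0}$. By (3),
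$$
\sum_in_i^1(t)=\int_0^t g_0(t-s)\sum_i\ell_iU_i'(s)\,ds\le1 .
$$
Pacing is therefore well defined and never exceeds the critical accumulation. Its mean holding time for class $i$ is $r(G_0)-r_i$, and its mean travel time is at most $\ell_i$. Thus
$$
D_{\rm pacing}\le D^0+\sum_iw_iN_i\bigl(r(G_0)-r_i+\ell_i\bigr).\tag{6}
$$

**Lemma 3 (Deferring other traffic).** *Let a demand consist of a demand $I$ together with further classes, and let $\varepsilon>0$. There is a plan in which the classes of $I$ cost at most $D^*(I)+\varepsilon$ and all other delays are finite.*

*Proof.* Hold the other classes, and follow a plan for $I$ of cost at most $D^*(I)+\varepsilon/2$. The unfinished mass and the uncovered distance of $I$ tend to zero. Choose $t_0$ after all arrivals, so late that this mass is at most $1/2$ and this distance is at most $\varepsilon/(2\max_{i\in I}w_i)$.

At $t_0$, release the rest of $I$. Release the other classes at constant rates so small that they contribute at most $1/2$ to the accumulation at unit speed. By Lemma 2, the speed stays at least $1$. The further delay of $I$ is then at most its uncovered distance. ∎

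### 3.2 Minimax Optimality for Every Forecast Horizon

In this subsection $\mathcal G=\{G\}$, and we choose the unit of length so that $\ell(G)=1$. No hazard-rate condition is assumed. Put $D^1=D^0+\Omega$, so that (6) reads $D_{\rm pacing}\le D^1$. Define
$$
\rho^*=\sup\frac{D^1-D^*}{\Omega},\qquad \gamma^*=\sup\frac{D^1}{D^*},
$$
where the suprema range over all demands. Both are finite by Proposition 2(a) below.

**Proposition 1 (Pacing is minimax optimal).** *Let the diagram be single-peaked, let all classes share one distribution $G$ of finite variance, and let $0\le H<\infty$. Among policies with horizon $H$, the smallest worst-case regret is $\rho^*$ and the smallest worst-case ratio is $\gamma^*$. Capacity pacing attains both.*

*Moreover, for every $\varepsilon>0$ there is a random demand with finitely many scenarios on which every policy with horizon $H$ has expected regret at least $\rho^*-\varepsilon$. The same holds for the ratio, with $\gamma^*-\varepsilon$.*

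The second statement also covers randomized policies and policies that know the demand distribution.

The idea is as follows. A controller cannot exclude that demand will stay at capacity long after its forecast ends. In that case, wasted capacity becomes a lasting backlog, so a good controller must keep its total waste bounded. The next lemma shows that this leaves almost no freedom in the timing of releases.

Call $P>0$ *non-resonant* if
$$
\int_0^\infty\bar G(u)e^{-\mathrm i\xi u}\,du=\frac{1-\mathbb Ee^{-\mathrm i\xi X}}{\mathrm i\xi}\ne0\qquad\text{for all }\xi\in\frac{2\pi}{P}\mathbb Z\setminus\{0\}.
$$
The set $\{\xi:\mathbb Ee^{-\mathrm i\xi X}=1\}$ is a proper closed subgroup of $\mathbb R$ and hence countable. So all but countably many $P$ are non-resonant. We call $[kP,(k+1)P)$ *round $k$*, and write $F=\sum_iF_i$.

**Lemma 4 (Rigidity at capacity).** *Let the diagram be single-peaked. Fix a non-resonant $P$, a number $M<P$, and $L_0,\eta>0$. For all large $K$, every plan with $n\le n_j$ and $KP-c(KP)\le L_0$ has the following properties.*

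*(i) In all but at most $\eta K$ of the first $K$ rounds, the integral of $|v-1|$ over the round is at most $\eta$.*

*(ii) For $0\le s\le t\le M$,*
$$
\frac1K\sum_{k=0}^{K-1}\Bigl(F(kP+t)-F\bigl((kP+s)-\bigr)\Bigr)\le t-s+\eta .
$$

*Proof.* Consider any sequence of such plans with $K\to\infty$. The continuous function $Q$ has a unique maximizer on $[0,n_j]$. So for every $\delta>0$ there is $\kappa_\delta$ with
$$
|n-1|+|V(n)-1|\le\delta+\kappa_\delta(1-Q(n))
$$
on this interval. Since $\int_0^{KP}(1-Q(n))\,dt\le L_0$, it follows that
$$
\frac1K\int_0^{KP}\bigl(|n-1|+|v-1|\bigr)dt\to0 .\tag{7}
$$
Markov's inequality gives (i).

Choose $h>0$ with $\bar G(v_fh)\ge1/2$. At least half of the vehicles released in an interval of length $h$ are active at its end, so their mass is at most $2n_j$. The mass released per round is therefore uniformly bounded.

Project the restriction of $dF/K$ to $[0,KP)$ onto the circle $\mathbb R/P\mathbb Z$, and call the result $\mu_K$. Let $\mu$ be a weak limit of a subsequence. By (2), $F(KP-)\ge c(KP)\ge KP-L_0$, so $\mu$ has mass at least $P$.

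Let $\varphi\ge0$ be continuous and $P$-periodic. By (1),
$$
\frac1K\int_0^{KP}\varphi\, n\,dt=\frac1K\int_{[0,KP)}dF(s)\int_0^{KP-s}\varphi(s+u)\,\bar G\bigl(z(s+u)-z(s)\bigr)\,du .
$$
By (7), the left side tends to $\int_0^P\varphi$.

Fix $a,\delta>0$. Again by (7), all but $o(K)$ rounds $k$ satisfy
$$
(k+1)P+a\le KP\qquad\text{and}\qquad\int_{kP}^{(k+1)P+a}|v-1|\,dt\le\delta .
$$
For $s$ in such a round, the inner integral is at least $\int_0^a\varphi(s+u)\bar G(u+\delta)\,du$, which is a continuous periodic function of $s$. The other rounds carry mass $o(1)$ in $\mu_K$. Pass to the limit along the subsequence, and then let $\delta\downarrow0$ and $a\uparrow\infty$. This gives
$$
\int_0^P\varphi\ \ge\ \int\mu(ds)\int_0^\infty\varphi(s+u)\,\bar G(u)\,du .
$$

Thus the circular convolution of $\mu$ with $\bar G(u)\,du$ is dominated by Lebesgue measure. Its mass is at least $P$, because $\int\bar G=1$. The two measures are therefore equal, and $\mu$ has mass exactly $P$. By non-resonance, every Fourier coefficient of $\mu$ at a non-zero frequency vanishes. Hence $\mu$ is Lebesgue measure.

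Weak convergence to an atomless measure on the circle is uniform over arcs. This proves (ii). ∎

*Proof of Proposition 1.* The upper bounds follow from $D_{\rm pacing}\le D^1$.

For the lower bounds, fix a demand $I$ with curves $A_i$, virtual outputs $U_i$, total mass $N$ and total weight $\Omega$. Scale its weights so that all are at least $1$, and let $\bar w$ be the largest. Fix one of the two criteria. Let $\lambda$ be $(D^1(I)-D^*(I))/\Omega$ for the regret, and $D^1(I)/D^*(I)$ for the ratio. It suffices to construct finite random demands on which every policy has expected criterion at least $\lambda-O(\varepsilon)$, with a constant that depends only on $I$.

*Step 1: the scenarios.* We have
$$
D^1(I)=\int_0^\infty\sum_iw_i\bigl(A_i(t)-\mathbb E\,U_i(t-X)\bigr)dt .
$$
Choose $M$ so that the integral over $[0,M]$ is at least $D^1(I)-\varepsilon$. Choose a non-resonant $P$ that exceeds $M+H$, the mass $N$, and the last arrival time of $I$. Large parameters $K$, $\omega$ and $T$ will be chosen in this order.

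The *long scenario* $\mathcal S_\infty$ has two parts.

- For each $k=0,\dots,K-1$, it contains a copy of $I$ delayed by $kP$, with weights multiplied by $\omega^{k+1}$.
- A background class of weight $1$ arrives at rate $1-N/P$ on $[0,KP]$ and at rate $1$ on $[KP,T]$.

Its total arrival curve satisfies $|A(t)-t|\le N$ on $[0,T]$, and $A(t)=t$ on $[KP,T]$. We take $T\ge2KP$ so large that $\Omega(\mathcal S_\infty)\le2T$.

The *short scenario* $\mathcal S_k$ is $\mathcal S_\infty$ without the arrivals from time $(k+1)P$ onward. Since $P>M+H$, a policy with horizon $H$ uses the same plan for $\mathcal S_k$ and $\mathcal S_\infty$ on $[0,kP+M]$.

Fix such a policy. We may assume that its costs in these scenarios are finite. Let $L=KP-c(KP)$ be the capacity that it wastes up to time $KP$ in $\mathcal S_\infty$.

*Step 2: large waste is costly in the long scenario.* Releasing vehicles in order of arrival, at rate $1$ from time $N$, makes nobody wait longer than $2N$. By Lemma 2,
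$$
D^*(\mathcal S_\infty)\le(2N+1)\,\Omega(\mathcal S_\infty).
$$

Under the policy, $A-c\ge L$ from time $KP$ until $c$ reaches $T-L$. Hence $\int(A-c)\,dc\ge L(T-KP)$. The waiting mass is $A-F=A-c-Y$. Using $dc\le dt$, $dc\le n_j\,dz$ and (2), we obtain
$$
D\ \ge\int(A-F)\,dc\ \ge\ \frac{LT}{2}-n_j\,r(G)\,T .
$$
So $D/\Omega(\mathcal S_\infty)\ge L/4-n_jr(G)/2$. There is therefore a number $L_0$, independent of $K$, $\omega$, $T$ and the policy, such that the criterion on $\mathcal S_\infty$ is at least $\lambda/\varepsilon$ whenever $L>L_0$.

*Step 3: small waste is costly in the short scenarios.* Suppose that $L\le L_0$. Choose $\eta$ with $M\eta(2\bar w+\Omega)\le\varepsilon$, and take $K$ from Lemma 4.

Let $F_{k,i}(t)$ be the mass of class $i$ of copy $k$ released by time $kP+t$, and put $S_i=\frac1K\sum_kF_{k,i}$. Then $S_i\le A_i$. Lemma 4(ii) and Lemma 1(a) give
$$
\sum_iw_iS_i\le\sum_iw_iU_i+\eta\bar w\qquad\text{on }[0,M].
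$$

In a round that satisfies the bound of Lemma 4(i), a vehicle released at $kP+s$ has covered at most $t-s+\eta$ by time $kP+t$. The mass of class $i$ of copy $k$ that has finished by then is thus at most $\mathbb E\,F_{k,i}(\min\{t,t+\eta-X\})$. In the other rounds it is at most $N_i$. Weight these masses by $w_i$ and average over $k$. Since $\sum_iw_iU_i$ is $\bar w$-Lipschitz, the result is at most
$$
\sum_iw_i\,\mathbb E\,U_i(t-X)+\eta(2\bar w+\Omega),\qquad 0\le t\le M .
$$

Let $b_k\in[0,M\Omega]$ be the cost of copy $k$ during $[kP,kP+M]$, measured with the weights of $I$. Integrating the last bound over $[0,M]$ gives
$$
\frac1K\sum_kb_k\ge D^1(I)-2\varepsilon .
$$

In $\mathcal S_k$, the policy pays at least $\omega^{k+1}b_k$. On the other hand, by Lemma 3,
$$
D^*(\mathcal S_k)\le\omega^{k+1}\bigl(D^*(I)+\varepsilon\bigr)+O(\omega^k),\qquad \Omega(\mathcal S_k)=\omega^{k+1}\Omega+O(\omega^k).
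$$
The implied constants depend neither on $T$ nor on the policy. For large $\omega$, the average of the criterion over $\mathcal S_0,\dots,\mathcal S_{K-1}$ is therefore at least $\lambda-O(\varepsilon)$.

*Step 4: the random demand.* Give $\mathcal S_\infty$ probability $\varepsilon$ and each $\mathcal S_k$ probability $(1-\varepsilon)/K$. Both criteria are non-negative. The expected criterion is thus at least $\lambda$ if $L>L_0$, and at least $\lambda-O(\varepsilon)$ otherwise. ∎

The result carries over to the risk functional of [7], namely $J(D)=\mathbb ED+\beta\,\mathrm{AVaR}_\alpha[D]$ with $\beta\ge0$ and $0<\alpha<1$.

**Corollary (Risk-averse control).** *Under the assumptions of Proposition 1, pacing satisfies $J(D)\le\gamma^*J(D^*)$ for every random demand. For every $\varepsilon>0$ there is a random demand with $0<J(D^*)<\infty$ on which every policy with horizon $H$ has $J(D)\ge(\gamma^*-\varepsilon)J(D^*)$.*

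*Proof.* The first claim holds because $J$ is monotone and positively homogeneous.

For the second, let $\pi_\sigma$ be the scenario probabilities that Proposition 1 provides for the ratio. Give scenario $\sigma$ probability $\theta\pi_\sigma/D^*_\sigma$, with $\theta>0$ so small that these sum to at most $1-\alpha$. With the remaining probability, let there be no demand. Then $\mathbb ED^*=\theta$ and $\mathbb ED\ge(\gamma^*-\varepsilon)\theta$. For a non-negative variable that vanishes with probability at least $\alpha$, the $\mathrm{AVaR}_\alpha$ equals its mean divided by $1-\alpha$. The claim follows. ∎

The optimal regret can be evaluated for every diagram in the two classical bathtub models.

**Proposition 2 (Values for general diagrams).** *Let $\mathcal G=\{G\}$ with $\ell(G)=1$.*

*(a) Always $\rho^*\le1+n_jr(G)$ and $\gamma^*\le1+v_f\rho^*$.*

*(b) If all trips have the same length, then*
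$$
\rho^*=\max_{0\le m<n_j}\Bigl\{1+\frac m2-\frac1{V(m)}\Bigr\}.
$$
*For the Greenshields relation $V(m)=2-m$, this equals $2-\sqrt2$.*

*(c) If $G$ is exponential, then $\rho^*=1$.*

*Proof.* Fix a plan and an index $k$, and let a tilde denote a sum over the first $k$ classes. Their waiting mass is $B_k-\tilde c-\tilde Y\ge0$, and $d\tilde c\le dt$. Hence
$$
\tilde d\ge\int(B_k-\tilde c)\,d\tilde c+\int\tilde n\,dt-\int\tilde Y\tilde n\,dz .
$$
The first term equals $\int(\tilde N-\tilde c)\,dB_k-\tilde N^2/2$. It does not increase when $\tilde c$ is replaced by the larger function $C_k$. Also $C_k'=1$ almost everywhere on $\{B_k>C_k\}$. Therefore
$$
\tilde d\ge\int(B_k-C_k)\,dt+\int\tilde n\,dt-\int\tilde Y\tilde n\,dz .\tag{8}
$$
If the last two terms sum to at least $a\tilde N$ for every $k$, then multiplying by $w_k-w_{k+1}$ and summing gives $D\ge D^0+a\Omega$. If this holds for every demand and plan, then $\rho^*\le1-a$.

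(a) By (2), we may take $a=-n_jr(G)$. The bound on $\gamma^*$ follows from $D^*\ge\Omega/v_f$.

(b) While two vehicles are both active, the sum of their remaining distances has average $1$ with respect to $dz$. Hence $\int\tilde Y\tilde n\,dz=\frac12\int\tilde n^2dz$. Since $dz\le V(\tilde n)\,dt$ and $\int\tilde n\,dz=\tilde N$, we may take $a=\min_m\{1/V(m)-m/2\}$. Conversely, a single batch of mass $m$ and weight $1$ has $D^1=m^2/2+m$ and $D^*\le m/V(m)$.

(c) Here $r(G)=1$, so (5) gives $\rho^*\le1$. For a batch of mass $m>1$, release mass $1$ at once and the rest at rate $1$. This costs at most $(m^2+1)/2$, whereas $D^1=m^2/2+m$. Let $m\to\infty$. ∎

### 3.3 Closed-Form Solution under a Hazard-Rate Condition

We now allow classes to have different trip-length distributions. Put
$$
\bar r=\sup_{G\in\mathcal G}r(G),\qquad \ell_{\min}=\inf_{G\in\mathcal G}\ell(G),
$$
and assume that $\bar r<\infty$. Each of the following families is divisible, with its longest member as reference.

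- **Exact distances $x_0/k$, for $k=1,2,\dots$** Take $\Theta$ uniform on $\{0,x_0/k,\dots,(k-1)x_0/k\}$.
- **Exponential distributions with any mean $m\le m_0$.** Take $\Theta=0$ with probability $m/m_0$, and otherwise take $\Theta$ exponential with mean $m_0$.
- **Gamma distributions of shape two with any scale $\theta\le\theta_0$.** Here
$$
\mathbb Ee^{-sR}=\frac{1+\theta s/2}{(1+\theta s)^2}=\exp\Bigl(-\int_0^\infty(1-e^{-su})\,\kappa(u/\theta)\,\frac{du}{u}\Bigr),
$$
where $\kappa(y)=2e^{-y}-e^{-2y}$ is decreasing. Take $\Theta$ infinitely divisible with Lévy density $(\kappa(u/\theta_0)-\kappa(u/\theta))/u$.

**Proposition 3 (The exact cost of uncertainty).** *Let the diagram be free-flowing, and let all distributions in $\mathcal G$ be NBUE.*

*(a) Every real-time policy has worst-case regret at least $\bar r$ and worst-case ratio at least $1+\bar r/\ell_{\min}$.*

*(b) If $\ell_{\min}=0$, the regret bound already holds over demands in which all weights are equal.*

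*(c) If $\mathcal G$ is divisible, capacity pacing attains the bounds in (a).*

*(d) In all cases, some real-time policy has worst-case regret at most $3\bar r$ and worst-case ratio at most $1+3\bar r/\ell_{\min}$.*

A triangular diagram is also single-peaked, so Proposition 1 applies to it. For a triangular diagram, a single NBUE distribution and **every finite forecast horizon**, the optimal values in physical units are therefore
$$
\boxed{\ \text{regret}=\frac{\mathbb EX^2}{2\,v_f\,\mathbb EX},\qquad \text{ratio}=\frac{3+\mathrm{cv}^2}{2}.\ }
$$
For a triangular diagram and a divisible NBUE family, the optimal regret $\bar r/v_f$ is likewise unchanged by forecasts, as one sees by restricting demands to $G_0$.

The proof uses two lemmas, both under the assumptions of Proposition 3. In particular, $v\le1$.

**Lemma 5 (Distance must be committed).** *Let a real-time policy have finite worst-case regret or finite worst-case ratio over demands of weight $1$. For every $G\in\mathcal G$ and $\varepsilon>0$, there are a demand with the single class $(1,G)$ and a continuity point $t_0$ of its release curve such that $Y(t_0)\ge r(G)-\varepsilon$.*

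*Proof.* Take $A(t)=\min\{t,T\}/\ell$ for $t\ge0$, and let $T\to\infty$. Immediate release costs $T$, so the policy costs $O(T)$.

By NBUE, the uncovered distance $\ell A-c$ is at most $\ell(A-F+n)$. It equals $L=T-c(T)$ at time $T$, and it falls at rate at most $1$. Hence $L^2/2\le\ell D$, so $L=O(\sqrt T)$.

Put $T'=T-T^{2/3}$. Then $\ell F(T')\ge c(T')\ge T'-L$, and
$$
z(T)-z(T')\ge(T^{2/3}-L)/n_j\to\infty .
$$
Consequently
$$
\int_0^TY\,dt\ \ge\int_0^TY\,dz\ \ge\ F(T')\int_0^{z(T)-z(T')}\Psi\ \ge\ (1-o(1))\,r(G)\,T .
$$
For large $T$, the inequality $Y\ge r(G)-\varepsilon$ thus holds on a set of positive measure. This set contains a continuity point of $F$. ∎

**Lemma 6 (Committed distance becomes regret).** *Suppose that a real-time policy, on a demand with the single class $(1,G)$, has $Y(t_0)=y>0$ at a continuity point $t_0$ of the release curve. Then its worst-case regret is at least $y$ and its worst-case ratio is at least $1+y/\ell_{\min}$. If $\ell_{\min}=0$, the regret bound holds with equal weights.*

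*Proof.* Add a second class, with distribution $G_1\in\mathcal G$, whose arrivals begin at $t_0$. This does not change the plan before $t_0$.

Fix $\varepsilon\in(0,y)$. Choose $\zeta$ so that the vehicles released before $t_0$ cover a distance of at least $y-\varepsilon$ while the odometer advances by $\zeta$ from $z(t_0)$. Put $s_0=n_j\zeta+y$, which does not depend on the new class. The distance covered by the new class satisfies
$$
c_1(t_0+s)\le s\quad(s\ge0),\qquad c_1(t_0+s)\le s-y+\varepsilon\quad(s\ge s_0).\tag{9}
$$
Indeed, if the odometer has advanced by $\zeta$, the second bound follows from $c'\le1$. Otherwise $c_1\le n_j\zeta\le s-y$.

*Unequal weights.* Let $u=\sum_{k\ge0}G_1^{*k}$ be the renewal function. Give the new class weight $\omega$ and arrivals $A_1(t_0+s)=u(\min\{s,b\})$, with $b$ large.

If this class is released on arrival into an empty network, its accumulation is $1$ on $[t_0,t_0+b]$ and at most $1$ afterwards. Its delay is then $N_1\ell_1$. By (2), the committed distance of this plan at $t_0+s$ is $\ell_1u(s)-s$ for $s\le b$. By NBUE, this lies in $[0,\ell_1]$. Hence $N_1\ell_1=b+O(1)$, and
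$$
\int_0^b(\ell_1u(s)-s)\,ds\ \ge\ u(b-\sqrt b)\int_0^{\sqrt b}\Psi_1=(r_1-o(1))\,b .
$$
Combining this with (4) and (9) shows that, under the policy,
$$
d_1/N_1\ \ge\ (r_1+y-\varepsilon)+(\ell_1-r_1)-o(1)=\ell_1+y-\varepsilon-o(1)
$$
as $b\to\infty$, uniformly in $\omega$.

By Lemma 3, $D^*\le\omega(N_1\ell_1+\varepsilon)+O(1)$ as $\omega\to\infty$. Let $\omega\to\infty$, then $b\to\infty$, and then $\varepsilon\to0$. The worst-case regret is at least $y$, and the worst-case ratio is at least $1+y/\ell_1$. Since $G_1$ was arbitrary, the first claim follows.

*Equal weights.* Let the new class have weight $1$ and arrive as one batch of mass $N_1=b/\ell_1$, with $b>s_0$. By (4) and (9),
$$
d_1/N_1\ge b/2+(1-s_0/b)(y-\varepsilon).
$$
A planner can release the batch at rate $1/\ell_1$, at a mean delay of $b/2+\ell_1$. By Markov's inequality, its accumulation is at most $\mathbb P(R_{G_1}>2\ell_1)\le1/2$ from time $t_0+b+2\ell_1$ onward. The planner then releases the old class at rate at most $1/(2\ell(G))$, at a cost that stays bounded as $\ell_1\to0$. Let $\ell_1\to0$, so that $N_1\to\infty$. Then let $b\to\infty$ and $\varepsilon\to0$. ∎

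*Proof of Proposition 3.* Lemmas 5 and 6 give (a) and (b).

For (c), condition (3) implies $\bar r=r(G_0)$. Subtracting (5) from (6), with $v_f=1$, gives $D_{\rm pacing}\le D^*+\bar r\,\Omega$. The ratio follows from $D^*\ge\ell_{\min}\Omega$.

For (d), we use list scheduling in the manner of [9, 11, 12]. Vehicles that leave the virtual queue join a first-come, first-served line, and are admitted whenever $n<1$.

To define this formally, put $U=\sum_iU_i$ and write $U_i=\Gamma_i\circ U$, where the $\Gamma_i$ are continuous and non-decreasing with $\sum_i\Gamma_i(p)=p$. The map
$$
F\ \mapsto\ \min\Bigl\{U,\ 1+\sum_i\mathbb E\,\Gamma_i\bigl(F(\cdot-X_i)\bigr)\Bigr\}
$$
is monotone and uses only the past. Its iterates from $U$ decrease to a non-decreasing, right-continuous fixed point $F$. With $F_i=\Gamma_i\circ F$ and $z(t)=t$, we obtain a real-time policy with $n\le1$, and with $n=1$ whenever $F<U$.

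Let $\bar\ell=\sup_G\ell(G)$, which is at most $2\bar r$. We claim that $F(t)\ge U(t-\bar\ell)$ for all $t$. Suppose not, and let $t_0$ be the last time before $t$ at which $F=U$. Then $t_0<t-\bar\ell$, and $n=1$ on $(t_0,t]$. NBUE gives $Y(t_0)\le\bar\ell$. By (2),
$$
t-t_0\le Y(t_0)+\sum_i\ell_i\bigl(F_i(t)-F_i(t_0)\bigr)<\bar\ell+\sum_i\ell_i\bigl(U_i(t-\bar\ell)-U_i(t_0)\bigr)\le t-t_0 ,
$$
which is a contradiction.

Hence $D\le D^0+\sum_iw_iN_i(\bar\ell+\ell_i)$. By (5), the regret is at most $\bar\ell+\bar r\le3\bar r$. The ratio follows as in (c). ∎

Lemma 6 identifies the committed distance $Y$ as the quantity that a controller must limit. Consider a single NBUE distribution, and a real-time policy that fills an empty network to its critical accumulation at once. Just after this release, $Y$ is arbitrarily close to $\ell$. The policy therefore has worst-case regret at least $\ell$ and worst-case ratio at least $2$.

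Now $\ell-r=\int_0^\infty(\bar G-\Psi/\ell)$ is positive unless $G$ is exponential. So the initial surge is strictly worse than pacing in the worst case for every other NBUE distribution. For equal trip lengths, it at least doubles the worst-case regret.

## 4 Application to Convex Evacuation Zones

Let origins be uniform in a bounded convex planar zone, and let evacuees drive to the nearest boundary point. Then $\bar G(x)$ is the relative area of the inner parallel set at distance $x$. By the Brunn–Minkowski inequality, $\sqrt{\bar G}$ is concave on its support. Thus $\bar G$ is log-concave, and the hazard rate is non-decreasing.

The survival function $(1-x/(3\ell))_+^2$ has the same mean $\ell$. By concavity, $\bar G$ lies first above it and then below it, which gives $\mathbb EX^2\le3\ell^2/2$. Suppose that the diagram is triangular and that all risk classes share this distribution. The optimal ratio is then at most $7/4$, with equality for a disk.

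For isolated exits, the hazard rate need not be monotone, contrary to Proposition 4 of [7]. Take a long rectangle of width $2$ with an exit at its center. The circles of radius $1$ and $2$ about the exit meet the rectangle in arcs of total length $2\pi$ and $4\pi/3$. The survival probability is close to $1$ at both radii, so the hazard rate falls. Our Proposition 1 still applies to such zones.

For a numerical illustration, we take the disk of radius $a=5.54$ km and the triangular diagram with $v_f=65$ km/h that [7] uses for Amager. We ignore bridge capacities. With one exit on the rim, the trip-length density is proportional to $x\arccos(x/2a)$, which is log-concave. Its moments are $\mathbb EX=32a/(9\pi)$ and $\mathbb EX^2=3a^2/2$.

| Exits | Mean trip | Optimal regret | Optimal ratio | Regret after an initial surge |
|---|---|---|---|---|
| Entire rim | 1.85 km | 1.28 min | 1.75 | at least 1.70 min |
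| One rim point | 6.27 km | 3.39 min | 1.59 | at least 5.78 min |

*Table 1: Worst-case guarantees when all risk classes share one trip-length distribution. The optimal values hold for every finite forecast horizon.*

If both the controller and the planner gate by exact distance to the single exit, then $\bar r=a$. Proposition 3 places the optimal real-time regret between 5.1 and 15.4 minutes, whatever the number of evacuees.

## 5 Conclusion

For a single-peaked diagram and a common trip-length distribution of finite variance, we have solved the minimax gating problem in the Generalized Bathtub Model. An optimal controller releases at the capacity rate, highest risk first, and no finite forecast improves its guarantee. For a triangular diagram and NBUE trip lengths, uncertainty costs exactly one mean residual trip time per unit of risk weight, or a factor of $(3+\mathrm{cv}^2)/2$.

These are worst-case statements. The lower bounds use arbitrarily long demands and, apart from Proposition 3(b), widely differing risk weights. Forecasts and initial surges can therefore still help for a particular demand distribution. Three questions remain open: the exact constant for families that are not divisible, the value of forecasts when the diagram has a plateau, and the optimal guarantee when the duration and the range of weights are bounded.
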